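# INCREASING PENALTIES AND PROVING CONVERGENCE RATES WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank and Walther established local rates for successive piecewise linear optimization with a proximal term (SPLOP) on a fixed objective. They also exhibited a nonlinear program whose $\ell_1$ penalty is inexact for every parameter $\rho$. We ask what SPLOP achieves on such problems when $\rho$ is raised after every step and the proximal coefficient grows accordingly. Our results are local, concern strict minimizers, and need neither convexity nor a constraint or kink qualification. First, for $C^2$ elementals and under a square root growth condition, $\rho$ may grow geometrically with an explicit ratio, and the iterates converge linearly. For smooth programs without KKT multipliers, this condition is exactly the Fritz John second order sufficient condition. Secondly, for analytic elementals, every nondecreasing unbounded sequence with large $\rho_0$ and $\sum 1/\rho_k=\infty$ yields convergence to the minimizer. The divergence of this series cannot be dropped unless the minimizer is an isolated feasible point. Finally, for analytic elementals and inexact penalties, we determine up to constant factors how fast $\rho$ can grow in the worst case if the iterates are to stay in the natural level sets of the penalty function.

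## 1. Introduction and Motivation

Local rates for nonsmooth penalty methods are usually derived after showing that the penalty parameter settles at a finite value. That cannot happen on the way to a minimizer without Lagrange multipliers. An unbounded parameter is commonly taken to signal ill-conditioning and slow progress. We examine to what extent this is justified when the steps are computed by piecewise linearization.

**Piecewise linearization.** A function $\varphi$ composed of smooth elementals, abs, min and max has a piecewise linear model $\Delta\varphi(x;\cdot)$ such that, locally,

$$|\varphi(x+\Delta x)-\varphi(x)-\Delta\varphi(x;\Delta x)|\le\tfrac\gamma2\|\Delta x\|^2, \tag{1}$$

see [13]. SPLOP minimizes this model plus a proximal term. It converges quadratically to sharp minimizers, and linearly under the Linear Independence Kink Qualification (LIKQ) with second order sufficiency and strict complementarity [14].

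**Inexact penalties.** We consider the problem

$$\min\ \varphi(x)\quad\text{such that}\quad v(x)=0,$$

where the violation $v\ge0$ is of the same type as $\varphi$. For a smooth program with constraints $g_i\le0$ one takes $v=\sum_i\max(0,g_i)$, writing equations as two inequalities. The penalty function is $\varphi_\rho=\varphi+\rho v$.

*Example 1.1* ([14, Example 1.1 and Lemma 1.2]). Minimize $x_1+x_2$ subject to $0\le x_2\le\frac13x_1^3$. The solution is the origin, but $\min\varphi_\rho=-\frac23(\rho-1)^{-1/2}<0$ for all $\rho>1$. Our $\rho$ corresponds to $1+\rho^2$ in [14].

**One step per penalty value.** The example and the algorithm appear side by side in [14], but are not combined there. The simplest combination is

$$x_{k+1}\in x_k+\operatorname*{argmin}_{\Delta x}\Big\{\Delta\varphi(x_k;\Delta x)+\rho_k\,\Delta v(x_k;\Delta x)+\tfrac12q_{\rho_k}\|\Delta x\|^2\Big\} \tag{2}$$

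with $1\le\rho_0\le\rho_1\le\dots$. In view of Eq. (1), the standard proximal coefficient is $q_\rho=q\rho$. *How fast may $\rho_k$ grow, and how fast do the iterates then converge?* Theorem 3.2 gives a linear rate without multipliers. Theorem 4.2 identifies the sequences that always work. Theorem 4.3 determines the possible speed on an individual problem.

**Earlier work.** The linear rates for degenerate programs obtained by Anitescu [1, 2] presuppose that multipliers exist. The theory of Taylor-like models [10] concerns a fixed objective. Bolte and Pauwels [4] prove convergence of penalty SQP methods for tame data under a qualification condition that keeps $\rho_k$ bounded.

Unbounded penalties are used in [6] to reach infeasible stationary points quickly, under a linear independence assumption. Estimates for the exact minimizers of inexact penalties are given in [3]. Linear convergence of SQP was observed in [11] on a complementarity constrained example without multipliers.

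For convex problems, schemes like (2) are classical, and the condition $\sum1/\rho_k=\infty$ is known from [7, 20]. Geometrically shrinking steps for sharp convex functions are analyzed in [12]. We know of no corresponding local theory for nonconvex problems without multipliers.

**Paper organization.** Section 2 fixes the setting and introduces square root growth (SRG) and four more examples. Section 3 proves linear convergence under SRG. Section 4 treats arbitrary strict minimizers of analytic problems. Section 5 returns to the examples, and Section 6 gives a summary and outlook.

## 2. Penalty Functions in Abs-normal Form

Both $\varphi$ and $v$ are assumed to belong to $C^2_{abs}$. Thus each has an abs-normal form

$$z=F(x,|z|),\qquad y=f(x,|z|),$$

where $z_i$ depends only on $x$ and $|z_1|,\dots,|z_{i-1}|$. The maps $F$ and $f$ are $C^2$ on a full neighborhood of $(x_*,|z(x_*)|)$. If they are real analytic there, we call the problem *analytic*.

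Throughout, $x_*$ is a strict local minimizer, normalized so that $x_*=0$ and $\varphi(0)=0$. We fix a small closed ball $B$ about $0$ with the following properties:

- $\varphi>0$ at all feasible points of $B\setminus\{0\}$;
- $\varphi$ has a Lipschitz constant $\ell>0$ on $B$;
- Eq. (1) holds on $B$ for $\varphi$ and $v$, with some $\gamma>0$.

Near the origin, the models at $0$ coincide with the directional derivatives, which are piecewise linear and positively homogeneous. Hence, on $B$,

$$\varphi(x)=\varphi'(0;x)+O(\|x\|^2),\qquad v(x)=v'(0;x)+O(\|x\|^2). \tag{3}$$

Unless stated otherwise, $q_\rho=q\rho$ with a fixed $q\ge4\gamma$, and $x_{k+1}$ is any global minimizer of the subproblem in (2) over $B$. For smooth programs the subproblem is a convex quadratic program. The restriction to $B$ then has no effect whenever $x_{k+1}$ is an interior point.

**LEMMA 2.1 (Step inequality).** *If $x_+$ results from $x\in B$ by one step with parameter $\rho\ge1$, then for all $y\in B$*

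$$\varphi_\rho(x_+)+\tfrac14q_\rho\|x_+-x\|^2\le\varphi_\rho(y)+q_\rho\|y-x\|^2. \tag{4}$$

*Proof.* The model error of $\varphi_\rho$ is at most $\frac12(1+\rho)\gamma\|\Delta x\|^2\le\frac14q_\rho\|\Delta x\|^2$. Compare the values of the subproblem at $x_+$ and $y$, and apply this bound to both. ∎

**Abnormal minimizers.** We measure inexactness by the *depth*

$$\delta(\rho)=-\min_B\varphi_\rho\ge0,$$

and call the penalty *inexact* if $\delta(\rho)>0$ for all $\rho$.

**DEFINITION 2.2.** *The minimizer is abnormal if some direction $u$ satisfies $\varphi'(0;u)<0$ and $v'(0;u)=0$.*

For smooth programs this means, by Farkas' Lemma, that no KKT multipliers exist.

**LEMMA 2.3.** *If the minimizer is abnormal, there is $c>0$ such that for all $\rho\ge1$ and all steps $x\mapsto x_+$ with parameter $\rho$*

$$\delta(\rho)\ge c/\rho\qquad\text{and}\qquad\max(\|x\|,\|x_+\|)\ge c/\rho. \tag{5}$$

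*Otherwise there are $\hat\rho$ and $C$ such that $\varphi_{\hat\rho}(x)\ge-C\|x\|^2$ on $B$.*

*Proof.* In the abnormal case put $a=-\varphi'(0;u)>0$. By Eq. (3), for some $C$ and all small $t\ge0$,

$$\varphi_\rho(tu)+2q\rho\|tu\|^2\le-at+C\rho t^2.$$

After enlarging $C$ we may take $t=a/(2C\rho)$, so that the right side is $-a^2/(4C\rho)$. This bounds $\delta$ from below. Moreover, Eq. (4) with $y=tu$ gives

$$\ell\|x_+\|+2q\rho\|x\|^2\ge a^2/(4C\rho),$$

which implies the second bound.

In the other case, cover $\mathbb R^n$ by finitely many polyhedral cones on which $\varphi'(0;\cdot)$ and $v'(0;\cdot)\ge0$ are linear. For large $\hat\rho$, the function $\varphi'(0;\cdot)+\hat\rho v'(0;\cdot)$ is nonnegative on their finitely many generators, hence everywhere. Now apply Eq. (3). ∎

Thus linear convergence to an abnormal minimizer requires at least geometric growth of $\rho_k$.

**Square root growth.** The following condition says that a penalty with a fractional power, of the kind studied in [18], has a sharp minimum. The algorithm never evaluates this non-Lipschitz function.

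**DEFINITION 2.4 (SRG).** *Square root growth holds if there are $\eta,\mu>0$ with*

$$\varphi(x)+\eta\sqrt{v(x)}\ge\mu\|x\|\qquad\text{for all }x\in B. \tag{6}$$

For a smooth program, let $i$ run over the active constraints and evaluate all derivatives at $0$. Call $u\neq0$ *critical* if $\nabla\varphi^\top u\le0$ and $\nabla g_i^\top u\le0$ for all $i$.

**LEMMA 2.5.** *For a program with $C^2$ data, SRG holds if and only if every critical $u$ admits $\lambda\ge0$ with*

$$\textstyle\sum_i\lambda_i\nabla g_i=0\qquad\text{and}\qquad\sum_i\lambda_i\,u^\top\nabla^2g_i\,u>0. \tag{7}$$

*If no KKT multipliers exist, this is the Fritz John second order sufficient condition* [5].

*Proof.* If SRG fails, there are $x_j\in B\setminus\{0\}$ with $\varphi(x_j)+j\sqrt{v(x_j)}<\|x_j\|/j$. Then $v(x_j)=o(\|x_j\|^2)$, and $x_j\to0$ by strict minimality. Any cluster point $u$ of $x_j/\|x_j\|$ is critical. For $\lambda\ge0$ we have

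$$\textstyle\sum_i\lambda_ig_i(x_j)\le\|\lambda\|_\infty v(x_j)=o(\|x_j\|^2),$$

which excludes Eq. (7) by Taylor expansion.

Conversely, suppose that some critical $u$ admits no such $\lambda$. By Farkas' Lemma there is $w$ with $\nabla g_i^\top w+\frac12u^\top\nabla^2g_iu\le0$ for all $i$. Along $tu+t^2w$, $t\downarrow0$, we get $v=o(t^2)$ and $\varphi\le O(t^2)$, so Eq. (6) fails.

Without KKT multipliers, every Fritz John multiplier gives weight zero to the objective. This proves the last assertion. ∎

**Example problems.** In each of the following, the origin is a strict and abnormal minimizer.

*Example 2.6* (Scheel and Scholtes [19]). Minimize $x_1+x_2-x_3$ subject to $x_3\le4x_1$, $x_3\le4x_2$, $x_1\ge0$, $x_2\ge0$ and $x_1x_2\le0$. Abnormality is shown by $u=(1,1,4)$. Every critical direction has $u_1u_2>0$. Hence Eq. (7) holds with $\lambda$ supported on the last constraint, and SRG is satisfied.

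*Example 2.7.* Minimize $-x_1+x_2^4$ subject to $x_1^2\le0$ and $-x_1\le x_2\le x_1$. Here $|x_1|\le\sqrt v$ and $|x_2|\le|x_1|+v$, so SRG holds.

*Example 2.8.* Minimize $x_1+x_2^2$ subject to $x_1^{2m}\le0$, with an integer $m\ge1$. SRG fails along the feasible line.

*Example 2.9.* Minimize $x_1^{2m}-x_2$ subject to $x_1x_2=0$ and $x_2^2=0$. Again SRG fails along the feasible line.

## 3. Linear Convergence Order under SRG

To exploit Eq. (4) we need a comparison point that is closer to the origin and less infeasible. A multiple of $x$ will not do, because the kinks may be curved. A second order correction repairs this without any kink qualification.

**LEMMA 3.1 (Contraction).** *Fix $K>0$ and $t\in[0,1]$. For small $\varepsilon>0$ and every $x$ with $\|x\|\le K\varepsilon$ and $v(x)\le K\varepsilon^2$, there is $y\in B$ such that*

$$y=tx+O(\varepsilon^2),\qquad\varphi(y)=t\varphi(x)+O(\varepsilon^2),\qquad v(y)\le t^2v(x)+o(\varepsilon^2).$$

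*The order terms are uniform in $x$.*

*Proof.* Use the abs-normal form of $v$. Choose a signature $\sigma$ with entries $\pm1$ such that $\Sigma z(x)=|z(x)|$, where $\Sigma=\operatorname{diag}(\sigma)$. For small $\varepsilon$ we also have $\Sigma z(0)=|z(0)|$. Let $z^\sigma$ be the $C^2$ solution of the triangular system $z=F(\cdot,\Sigma z)$. Define

$$h_0=f(\cdot,\Sigma z^\sigma),\qquad h_i=-\sigma_iz_i^\sigma\quad\text{for those $i$ with }z_i(0)=0.$$

All these functions vanish at $0$. At $x$ we have $h_0(x)=v(x)$ and $h_i(x)\le0$ for $i\ne0$. Therefore $\nabla h_i(0)^\top x\le O(\varepsilon^2)$ for all $i$, including $i=0$.

By Hoffman's theorem [15], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its inequalities. Hence there is $\bar x=x+O(\varepsilon^2)$ with $\nabla h_i(0)^\top\bar x\le0$ for all $i$. Put

$$y=t^2x+(t-t^2)\bar x=tx+O(\varepsilon^2).$$

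Second order Taylor expansion at $0$ gives

$$h_i(y)=t^2h_i(x)+(t-t^2)\nabla h_i(0)^\top\bar x+o(\varepsilon^2)\le t^2h_i(x)+o(\varepsilon^2).$$

The inequalities with $i\neq0$ show that $|z^\sigma(y)|=\Sigma z^\sigma(y)+o(\varepsilon^2)$. So $z^\sigma(y)$ solves $z=F(y,|z|)$ up to $o(\varepsilon^2)$. Forward substitution yields $z(y)=z^\sigma(y)+o(\varepsilon^2)$, and thus

$$v(y)=h_0(y)+o(\varepsilon^2)\le t^2v(x)+o(\varepsilon^2).$$

The assertion on $\varphi$ follows from Eq. (3), homogeneity and Lipschitz continuity. All estimates are uniform because there are only finitely many signatures. ∎

**THEOREM 3.2 (Linear convergence).** *Let $\varphi,v\in C^2_{abs}$ satisfy SRG, and put $\tau=\min\{1,\mu^2/(2q\eta^2)\}$. There is $\b a r\rho$ such that the conditions*

$$\rho_0\ge\bar\rho,\qquad\|x_0\|\le\frac{\eta}{3\sqrt q\,\rho_0},\qquad1\le\frac{\rho_{k+1}}{\rho_k}\le1+\frac\tau{15}$$

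*imply for all $k\ge1$*

$$\|x_k\|\le\frac{\eta^2}{2\mu\rho_k},\qquad v(x_k)\le\frac{3\eta^2}{2\rho_k^2}.$$

*In particular, a constant ratio $\rho_{k+1}/\rho_k=\theta\in(1,1+\tau/15]$ gives linear convergence with R-factor at most $1/\theta$. At an abnormal minimizer the R-factor equals $1/\theta$.*

*Proof.* Let $A=\eta^2/4$. Suppose first that $\rho\varphi_\rho(x)\le A$, and write $\xi=\rho\sqrt{v(x)}$. By SRG,

$$0\le\mu\rho\|x\|\le A-\xi^2+\eta\xi\le2A.$$

The outer inequalities bound $\|x\|$, and the inequality $A-\xi^2+\eta\xi\ge0$ bounds $\xi$:

$$\rho\|x\|\le2A/\mu,\qquad\rho^2v(x)\le(3+2\sqrt2)A\le6A. \tag{8}$$

It therefore suffices to prove $\rho_k\varphi_{\rho_k}(x_k)\le A$ for $k\ge1$. We do so together with

$$\rho_k\varphi_{\rho_k}(x_{k+1})\le(1-\tfrac7{15}\tau)A\qquad\text{for }k\ge0. \tag{9}$$

For $k=0$, Eq. (4) with $y=0$ bounds the left side of Eq. (9) by $q\rho_0^2\|x_0\|^2\le\frac49A$, which is enough.

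Suppose that Eq. (9) holds for $k$, and write $\rho_{k+1}=(1+e)\rho_k$ with $0\le e\le\tau/15$. Applying Eq. (8) to $x_{k+1}$ and $\rho_k$, we get

$$\rho_{k+1}\varphi_{\rho_{k+1}}(x_{k+1})\le(1+e)(1-\tfrac7{15}\tau+6e)A\le(1+e)(1-e)A\le A.$$

Now abbreviate $x=x_{k+1}$ and $\rho=\rho_{k+1}$. By Eq. (8), Lemma 3.1 applies with $\varepsilon=1/\rho$ and $t=1-\tau$. Inserting its point $y$ into Eq. (4) gives

$$\begin{aligned}\rho\varphi_\rho(x_{k+2})&\le(1-\tau)\rho\varphi_\rho(x)+q\tau^2\rho^2\|x\|^2+o(1)\\&\le\big(1-\tau+\tau^2q\eta^2/\mu^2\big)A+o(1)\le(1-\tfrac\tau2)A+o(1).\end{aligned}$$

The last term tends to zero uniformly as $\rho\to\infty$. So Eq. (9) holds for $k+1$ if $\bar\rho$ is large. The final assertion follows from Eq. (5). ∎

Nothing was assumed about the minimizers of the individual functions $\varphi_\rho$. They need not be unique or satisfy LIKQ or any second order condition.

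## 4. Convergence without any Qualification

In this section the problem is analytic. Then $\varphi$ and $v$ are *definable* on $B$, which here means globally subanalytic. We use three standard facts [9].

- **(D1)** Definability is preserved under logical operations and quantification over real variables. From a definable family of nonempty sets one can select points definably.
- **(D2)** Near $0^+$ or $+\infty$, a definable function of one variable either vanishes or is given by a convergent Puiseux series. In the latter case it is asymptotic to a nonzero multiple of a rational power, and the series may be differentiated termwise.
- **(D3)** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone.

**Admissible penalty sequences.** We begin with two Łojasiewicz type estimates, the second of which is uniform in $\rho$. Comparing a point with its neighbors on an extremal curve is an idea of Kurdyka [17].

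**LEMMA 4.1.** *There are $t_0\in(0,1]$ and $\beta\in(\frac12,1)$ such that the following holds for $x\in B$.*

(a) *If $0<v(x)\le t_0$, then some $y\in B$ satisfies $v(y)+2q\|y-x\|^2\le v(x)-v(x)^{2\beta}$.*

(b) *If $\rho\ge1/t_0$ and $0<\varphi_\rho(x)\le t_0$, then some $y\in B$ satisfies $\varphi_\rho(y)+q\rho\|y-x\|^2\le\varphi_\rho(x)-\varphi_\rho(x)^2/\rho$.*

*Proof.* By (D2), a bounded definable curve satisfies $\|x'(t)\|\le t^{-\vartheta}$ for some $\vartheta\in[\frac12,1)$ and all small $t>0$. Hence

$$\|x(t-h)-x(t)\|\le2ht^{-\vartheta}\qquad\text{for }0<h\le t/2. \tag{10}$$

(a) We may assume that $v\not\equiv0$ on $B$. Select definably a point $x(t)$ that maximizes $\min_{y\in B}\{v(y)+2q\|y-x\|^2\}$ over the set $\{x\in B:v(x)=t\}$. Take $\beta\in(\vartheta,1)$, $h=2t^{2\beta}$ and $y=x(t-h)$. For small $t$, Eq. (10) gives

$$2q\|y-x(t)\|^2\le16qht^{2\beta-2\vartheta}\le h/2.$$

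So the maximal value is at most $t-h/2=t-t^{2\beta}$.

(b) Suppose that no $t_0$ works. By (D1) and (D2) there is a definable curve $(x(t),\rho(t))$ of counterexamples, parametrized by $t=\varphi_{\rho(t)}(x(t))\downarrow0$, along which $\rho(t)\to\infty$ monotonically. Take $h=2t^2/\rho(t)$ and $y=x(t-h)$. Since $\rho(t)\le\rho(t-h)$, we have $\varphi_{\rho(t)}(y)\le t-h$. For small $t$, Eq. (10) gives

$$q\rho(t)\|y-x(t)\|^2\le8qht^{2-2\vartheta}\le h/2.$$

So $(x(t),\rho(t))$ is not a counterexample. ∎

**THEOREM 4.2 (Admissible sequences).** *At a strict minimizer of an analytic problem there are a neighborhood $U$ and a number $\bar\rho$ with the following property. For every $x_0\in U$ and every nondecreasing sequence $\bar\rho\le\rho_k\to\infty$, the iterates converge.*

(a) *If $\sum1/\rho_k=\infty$, the limit is the minimizer.*

(b) *If $\sum1/\rho_k<\infty$ and $x_0$ is feasible, then*

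$$\sum_k\|x_{k+1}-x_k\|\le C\rho_0^{-b}+\frac{4\ell}q\sum_k\frac1{\rho_k},$$

*with constants $C,b>0$ independent of $x_0$ and of the sequence.*

By (b), every sufficiently late tail of a sequence with $\sum1/\rho_k<\infty$ misses the minimizer from a given feasible $x_0\in U\setminus\{0\}$. Such starting points exist unless $0$ is an isolated feasible point.

*Proof.* A jump in $\rho$ can raise $\varphi_\rho(x)$ arbitrarily, so we construct a merit function that never increases with $\rho$.

The definable function $\max\{-\varphi(x):x\in B,\ v(x)\le t\}$ is nonnegative and tends to $0$ as $t\downarrow0$. Lemma 4.1 stays valid if $\beta$ is increased. By (D2) we can therefore choose a rational $\beta<1$ and $M\ge6\ell/\sqrt q$ such that

$$W_\infty=\varphi+\tfrac M{1-\beta}\,v^{1-\beta}>0\qquad\text{on }B\setminus\{0\}.$$

Define

$$\omega(p)=\tfrac\beta{1-\beta}M^{1/\beta}p^{1-1/\beta},\qquad W_\rho(x)=\min_{0<p\le\rho}\{\varphi_p(x)+\omega(p)\}.$$

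The minimum is attained at $p=\min\{\rho,Mv(x)^{-\beta}\}$, read as $\rho$ if $v(x)=0$. As $\rho$ grows, $W_\rho$ decreases to $W_\infty$.

Choose $\bar w\in(0,t_0]$ such that $W_\infty(x)\le\bar w$ implies $v(x)\le t_0$ and $x\in\operatorname{int}B$. Choose $\bar\rho\ge1/t_0$ with $\omega(\bar\rho)<\bar w$. Then $U=\{x\in B:W_{\bar\rho}(x)<\bar w\}$ is a neighborhood of $0$.

Put $w_k=W_{\rho_k}(x_k)$ and assume inductively that $w_k\le\bar w$. Abbreviate $x=x_k$, $x_+=x_{k+1}$, $d=x_+-x$ and $\rho=\rho_k$, and let $p$ be the minimizing parameter at $x$. Since $p\le\rho_{k+1}$,

$$w_k-w_{k+1}\ge\varphi_p(x)-\varphi_p(x_+).$$

*Case $p=\rho$.* Eq. (4) with $y=x$ gives

$$w_k-w_{k+1}\ge\tfrac14q\rho\|d\|^2\ge2\ell\|d\|-\frac{4\ell^2}{q\rho}. \tag{11}$$

Here $\varphi_\rho(x)=w_k-\omega(\rho)\le t_0$. So Eq. (4) and Lemma 4.1(b) also give

$$w_k-w_{k+1}\ge\max\{0,w_k-\omega(\rho)\}^2/\rho. \tag{12}$$

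*Case $p<\rho$.* Now $\nu=v(x)^\beta=M/p>M/\rho$. Divide Eq. (4) by $\rho$ and insert the point $y$ of Lemma 4.1(a). Use

$$\frac{\varphi(y)-\varphi(x_+)}\rho\le\frac\ell\rho\big(\|y-x\|+\|d\|\big)\le q\|y-x\|^2+\frac q8\|d\|^2+\frac{9\ell^2}{4q\rho^2}.$$

The last term is at most $\nu^2/4$ by the choice of $M$. It follows that

$$v(x)-v(x_+)\ge\tfrac34\nu^2+\tfrac q8\|d\|^2\ge\tfrac14\nu^2+\tfrac12\sqrt q\,\nu\|d\|.$$

Multiplying by $p=M/\nu$ and using $\varphi(x_+)-\varphi(x)\le\ell\|d\|$, we obtain

$$w_k-w_{k+1}\ge\frac{M^2}{4\rho}+2\ell\|d\|. \tag{13}$$

In both cases $0\le w_{k+1}\le w_k$, which completes the induction.

(a) If $\lim w_k>0$, then Eqs. (12) and (13) give $w_k-w_{k+1}\ge c/\rho_k$ for some $c>0$ and all large $k$. This is impossible. Hence $W_\infty(x_k)\le w_k\to0$, and so $x_k\to0$.

(b) Let $D_k=\sum_{j<k}\|x_{j+1}-x_j\|$. By Eqs. (11) and (13),

$$2\ell D_k\le w_0-w_k+\frac{4\ell^2}q\sum_j\frac1{\rho_j}.$$

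Thus the iterates converge for every $x_0\in U$. If $x_0$ is feasible, then $w_0=\varphi(x_0)+\omega(\rho_0)$ and $w_k\ge\varphi(x_k)\ge\varphi(x_0)-\ell D_k$. Substituting these relations proves the bound. ∎

**Convergence rates.** From now on the penalty is inexact. For $c\ge-1$ we define the *well*, its radius and its condition number by

$$\mathcal N_c(\rho)=\{x\in B:\varphi_\rho(x)\le c\,\delta(\rho)\},\qquad r_c(\rho)=\max_{x\in\mathcal N_c(\rho)}\|x\|,\qquad\kappa_c(\rho)=1+\frac{q_\rho\,r_c(\rho)^2}{\delta(\rho)}.$$

For $c>0$ the well is a neighborhood of the minimizer. Compactness and strict minimality give $0<\delta\le\ell r_c\to0$ as $\rho\to\infty$. By (D2), both $\delta$ and $r_c$ behave like negative powers of $\rho$.

Since $\frac\rho2v=\varphi_\rho-\varphi_{\rho/2}\le c\,\delta(\rho)+\delta(\rho/2)$ on the well, we have for large $\rho$

$$v(x)\le C\,\delta(\rho)/\rho\qquad\text{on }\mathcal N_c(\rho). \tag{14}$$

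In the next theorem and its corollary we also allow $q_\rho=q\rho^e$ with any $q>0$ and rational $e\in[0,1]$. In that case the subproblem is solved over a compact set $B_\rho$ with $\mathcal N_{c_2}(\rho)\subset B_\rho\subset B$, on which the model error of $\varphi_\rho$ is assumed to be at most $\frac14q_\rho\|\Delta x\|^2$. Eq. (4) then holds for $x,y\in B_\rho$.

**THEOREM 4.3 (Speed of the penalty parameter).** *Consider a strict minimizer of an analytic problem with inexact penalty. Let $-1\le c_1<c_2$ and $\kappa=\kappa_{c_2}$. There are $\varepsilon>0$, $\Lambda>1$ and $\bar\rho$ such that the following holds for $\rho_0\ge\bar\rho$.*

(a) *If $x_0\in\mathcal N_{c_1}(\rho_0)$ and*

$$1\le\frac{\rho_{k+1}}{\rho_k}\le1+\frac{\varepsilon}{\kappa(\rho_k)},$$

*then $x_k\in\mathcal N_{c_2}(\rho_k)$ for all $k$. Thus $O(\kappa(\rho))$ steps suffice to pass from $\rho$ to $\Lambda\rho$.*

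(b) *Let $c_1>0$, and let $x_0$ be a point of largest norm in $\mathcal N_{c_1}(\rho_0)$. Suppose that $\rho_0\le\dots\le\rho_N$ are chosen in any way such that $x_k\in\mathcal N_{c_2}(\rho_k)$ for $k\le N$ and $\rho_N\ge\Lambda\rho_0$. Then $N\ge\varepsilon\,\kappa(\rho_0)$.*

*Proof.* (a) We look for a level between $c_1\delta$ and $c_2\delta$ from which every step makes substantial progress. The length estimate used for this follows [8]. Put

$$E_\rho(x)=\min_{y\in\mathcal N_{c_2}(\rho)}\{\varphi_\rho(y)+q_\rho\|y-x\|^2\},\qquad G_\rho(t)=\max\{E_\rho(x):x\in B,\ \varphi_\rho(x)\le t\}$$

for $t\in I_\rho=[c_1\delta(\rho),c_2\delta(\rho)]$. By Eq. (4), a step from a point with $\varphi_\rho\le t$ ends at a point with $\varphi_\rho\le G_\rho(t)$.

Select a maximizer $x_\rho(t)$ definably in $(\rho,t)$. It lies in the ball of radius $r=r_{c_2}(\rho)$. By (D3), the total variation of $x_\rho(\cdot)$ on $I_\rho$, including its jumps, is at most $Kr$, with $K$ independent of $\rho$.

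Let $h=(c_2-c_1)\delta(\rho)$, and divide $I_\rho$ into $J=\lceil2K^2q_\rho r^2/h\rceil$ equal parts. On one of them, say $[t-h/J,t]$, we have $\|x_\rho(t)-x_\rho(t-h/J)\|\le Kr/J$. Taking $y=x_\rho(t-h/J)$ in $E_\rho(x_\rho(t))$ yields

$$G_\rho(t)\le t-\frac hJ+\frac{q_\rho K^2r^2}{J^2}\le t-\frac h{2J}.$$

Since $J=O(\kappa(\rho))$, there is a constant $a>0$ such that for every large $\rho$ some $t\in I_\rho$ satisfies

$$G_\rho(t)\le t-a\,\delta(\rho)/\kappa(\rho). \tag{15}$$

This is a definable condition on $(\rho,t)$, so it has a definable solution $t(\rho)$. From $|t(\rho)|=O(\delta(\rho))$ and (D2) we obtain $|t'(\rho)|\le C\delta(\rho)/\rho$ for large $\rho$. We take $C$ large enough to serve also in Eq. (14).

We show by induction that $\varphi_{\rho_k}(x_k)\le t(\rho_k)$. This holds for $k=0$. If it holds for $k$, then $x_{k+1}\in\mathcal N_{c_2}(\rho_k)$ by Eq. (15). Since $\delta(\rho)/\rho$ is decreasing, Eqs. (14) and (15) give

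$$\varphi_{\rho_{k+1}}(x_{k+1})-t(\rho_{k+1})\le-a\frac{\delta(\rho_k)}{\kappa(\rho_k)}+2C\,\delta(\rho_k)\frac{\rho_{k+1}-\rho_k}{\rho_k}.$$

The right side is nonpositive if $\varepsilon\le a/(2C)$. The step count follows because $\kappa$ behaves like a power of $\rho$.

(b) Choose $\Lambda_1>1$ with $c_2\delta(\Lambda_1\rho)\le c_1\delta(\rho)$ for large $\rho$. Then $\mathcal N_{c_2}(\Lambda_1\rho)\subset\mathcal N_{c_1}(\rho)$. Hence $r_{c_1}$ and $r_{c_2}$ behave like the same negative power of $\rho$, and there is $\Lambda>1$ with $r_{c_2}(\Lambda\rho)\le\frac12r_{c_1}(\rho)$ for large $\rho$.

We may assume that $N$ is the first index with $\rho_N\ge\Lambda\rho_0$. Since $r_{c_2}$ is nonincreasing, $\|x_N-x_0\|\ge\frac12r_{c_1}(\rho_0)$. Sum Eq. (4) with $y=x_k$ over $k<N$, and use the Cauchy–Schwarz inequality and Eq. (14):

$$\begin{aligned}\frac{q_{\rho_0}r_{c_1}(\rho_0)^2}{16N}&\le\sum_{k=0}^{N-1}\frac{q_{\rho_k}}4\|x_{k+1}-x_k\|^2\\&\le\varphi_{\rho_0}(x_0)-\varphi_{\rho_{N-1}}(x_N)+\sum_{k=1}^{N-1}(\rho_k-\rho_{k-1})v(x_k)\\&\le(c_1+1+C\Lambda)\,\delta(\rho_0).\end{aligned}$$

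Together with $N\ge1$, this proves the assertion for a suitably small $\varepsilon$. ∎

We write $\asymp$ for equality up to constant factors.

**COROLLARY 4.4 (Rates).** *In the setting of Theorem 4.3(a), let $r_{c_2}\asymp\rho^{-a}$ and $\kappa\asymp\rho^b$. Take $\rho_{k+1}=\rho_k(1+\varepsilon'\rho_k^{-b})$ with a small $\varepsilon'>0$. If $b=0$, the iterates converge linearly. If $b>0$, then $\rho_k\asymp k^{1/b}$ and $\|x_k\|=O(k^{-a/b})$.*

*Proof.* We have $\|x_k\|\le r_{c_2}(\rho_k)$. For $b=0$ the parameter grows geometrically, and for $b>0$ we have $\rho_{k+1}^b-\rho_k^b\asymp1$. ∎

It remains to decide when $\kappa$ is bounded. The answer shows that SRG is the exact condition for the wells that contain the minimizer in their interior. For the deeper wells another mechanism is available.

**PROPOSITION 4.5.** *Consider a strict minimizer of an analytic problem with inexact penalty, and let $q_\rho=q\rho$.*

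(a) *If $\kappa_c$ is bounded for some $c\ge-1$, the minimizer is abnormal.*

(b) *For $c>0$, $\kappa_c$ is bounded if and only if SRG holds.*

(c) *Let $\mathcal F$ be the feasible part of $B$. If the minimizer is abnormal and*

$$\operatorname{dist}(x,\mathcal F)\le C\,v(x)/\|x\|\qquad\text{on }B\setminus\{0\}, \tag{16}$$

*then $\kappa_c$ is bounded for all $c\in[-1,0)$.*

*Proof.* (a) Otherwise Lemma 2.3 gives $\delta\le Cr_c^2$ for $\rho\ge\hat\rho$, so that $\kappa_c\ge q\rho/C$.

(b) Let $\kappa_c$ be bounded. Then $\rho r_c^2=O(\delta)=O(r_c)$, so $r_c\le C_1/\rho$ for large $\rho$. By (a) and Eq. (5), $c\delta\ge c'/\rho$ for some $c'>0$. For small $x\ne0$ put $\rho=2C_1/\|x\|$. Then $x\notin\mathcal N_c(\rho)$, and therefore

$$\varphi(x)+2C_1v(x)/\|x\|\ge\mu\|x\|\qquad\text{with }\mu=c'/(2C_1).$$

If $v(x)\le\|x\|^2$, this gives Eq. (6) for $\eta\ge2C_1$. Otherwise Eq. (6) holds for $\eta\ge\ell+\mu$. By compactness and strict minimality, it extends to all of $B$ after increasing $\eta$ and decreasing $\mu$.

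Conversely, SRG implies $\varphi_\rho(x)\ge\mu\|x\|-\eta^2/(4\rho)$, so that $\delta$ and $r_c$ are $O(1/\rho)$. It also implies $v(x)\ge(\mu/\eta)^2\|x\|^2$ wherever $\varphi(x)<0$. If the minimizer were not abnormal, Lemma 2.3 would now give $\varphi_\rho\ge0$ for large $\rho$, contradicting inexactness. Hence $\delta\asymp1/\rho$ by Eq. (5), and $\kappa_c$ is bounded.

(c) Since $\varphi\ge0$ on $\mathcal F$, Eq. (16) gives $\varphi(x)\ge-C\ell\,v(x)/\|x\|$. Thus $\varphi_\rho(x)<0$ forces $\|x\|<C\ell/\rho$. Combine this with Eq. (5). ∎

Error bounds of the form (16) are familiar from the theory of 2-regular constraints [16]. Notice that (c) prescribes no rate of growth for $\varphi$ on the feasible set.

## 5. Worked Examples

All examples are analytic, so Theorem 4.2 applies to each of them, for instance with $\rho_k=\rho_0+k$ and large $\rho_0$.

For Example 1.1 we have $\delta\asymp\rho^{-1/2}$ and

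$$\varphi_\rho\ge x_1+(\rho-1)v,\qquad v\ge-\tfrac13x_1^3,\qquad|x_2|\le v+\tfrac13|x_1|^3.$$

With Eq. (14) these inequalities give $r_c\asymp\rho^{-1/2}$. The standard coefficient $q_\rho=q\rho$ leads to $\kappa\asymp\rho^{1/2}$. Corollary 4.4 then yields $\rho_k\asymp k^2$ and $\|x_k\|=O(1/k)$, and Theorem 4.3(b) shows that the wells with $c>0$ cannot be followed faster in the worst case.

However, on the ball $B_\rho$ of radius $2r_{c_2}$ the model error is at most $2\rho r_{c_2}\|\Delta x\|^2$. Hence $q_\rho=q\sqrt\rho$ is admissible for large $q$. With this choice $\kappa$ is bounded, and SPLOP converges *linearly* to the tip of the cusp. The restriction to $B_\rho$ is inactive because the model is convex.

Examples 2.6 and 2.7 satisfy SRG, so Theorem 3.2 gives linear convergence. In Example 2.7 the minimizer of $\varphi_\rho$ is $(1/(2\rho),0)$. Near it, SPLOP with fixed $\rho$ updates the second coordinate by

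$$x_2\mapsto x_2-4x_2^3/(q\rho).$$

So every single penalty problem is solved only sublinearly, while the constrained problem is solved linearly. The condition number of the reduced Hessian, which governs the linear rate in [14], is infinite here, but $\kappa$ is bounded.

In Example 2.8 we find $\delta\asymp\rho^{-1/(2m-1)}$ and, for $c>-1$, $r_c\asymp\sqrt\delta$. Thus $\kappa\asymp\rho$ for every $m$. In the sense of Theorem 4.3, linear growth of $\rho_k$ is the best possible.

In Example 2.9 we have $v=|x_1x_2|+x_2^2\ge|x_2|\,\|x\|$, so Eq. (16) holds. By Proposition 4.5(c) and Corollary 4.4, a slowly growing geometric sequence with large $\rho_0$ gives linear convergence from every point of $\mathcal N_{-1/2}(\rho_0)$. This holds although the objective equals $x_1^{2m}$ on the feasible set, with $m$ arbitrarily large.

## 6. Summary and Outlook

We studied the local behavior of SPLOP at a strict minimizer when the penalty parameter is raised after every step. For $C^2_{abs}$ data and under square root growth, a geometric increase with an explicit ratio gives linear convergence, even if no multipliers exist.

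For analytic data, divergence of $\sum1/\rho_k$ guarantees convergence once $\rho_0$ is large and $\rho_k$ increases to infinity. If the penalty is inexact, the depth and the radius of its wells determine the speed at which they can be followed. With the standard proximal coefficient, following the wells at a geometric speed is possible only in the absence of multipliers.

Several points remain open. The constants in Section 4 are not explicit, and the lower bound of Theorem 4.3 covers only iterations that stay in the wells. The fastest sequences depend on constants and exponents of the problem, and we do not have an adaptive rule that attains their rates. Finally, Example 2.8 suggests replacing the scalar proximal coefficient by a matrix that grows with $\rho$ only in the directions where the constraints are curved.
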